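\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The order of magnitude of the best rank-one approximation ratio\\ of real symmetric tensors for $d\ge n^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the smallest ratio of the spectral and Frobenius norms of a real symmetric tensor of order $d$ on $\R^n$, provided that $d\ge n^3$. It is of order $2^{-d/2}\binom{d+n/2-1}{d}^{-1/2}$. In this range the whole factor $\sqrt{n\ln d}$ can therefore be removed from the upper bound of Kozhasov and Tonelli-Cueto, and what remains is optimal. For arbitrary $d\ge3$ and $n\ge2$, over both the real and the complex numbers, we show that $\ln d$ in their upper bounds can be replaced by $\ln\min\{n,d\}$, at the cost of an absolute constant.
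\end{abstract}

\section{Introduction}

Greedy algorithms for tensor approximation repeatedly subtract a closest rank-one tensor. Their worst-case progress depends on how far a tensor can be from all rank-one tensors. We study this distance for symmetric tensors.

Let $\K=\R$ or $\C$, and let $\Sym^d(\K^n)$ be the space of symmetric tensors $T=(t_{i_1\dots i_d})$ of order $d$ on $\K^n$. The \emph{Frobenius norm} and the \emph{spectral norm} are
\[
\|T\|=\Big(\sum|t_{i_1\dots i_d}|^2\Big)^{1/2},\qquad
\|T\|_\infty=\max_{x^j\in\K^n,\ |x^j|=1}|\langle T,x^1\otimes\dots\otimes x^d\rangle|.
\]
The squared distance from $T$ to the rank-one tensors is $\|T\|^2-\|T\|_\infty^2$. The worst case is thus described by Qi's \emph{best rank-one approximation ratio} \cite{Qi},
\[
\A(\Sym^d(\K^n))=\min_{T\ne0}\frac{\|T\|_\infty}{\|T\|}.
\]

\subsection{Real symmetric tensors}

Put
\[
B_{d,n}=2^{-d/2}\binom{d+\frac n2-1}{d}^{-1/2}.
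\]
Kozhasov and Tonelli-Cueto \cite[Thm.~1.2]{KT} proved that, for $d\ge3$ and $n\ge2$,
\begin{equation}\label{eq:KT}
\max\Big\{2^{-d/2}\binom{d+n-1}{d}^{-1/2},\ n^{-\frac{d-1}2}\Big\}\le\A(\Sym^d(\R^n))\le6\sqrt{n\ln d}\;B_{d,n}.
\end{equation}
Their upper bound comes from a Gaussian harmonic form.

If constants may depend on $n$, known constructions give $\A(\Sym^d(\R^n))\le C_nB_{d,n}$. One can use the polynomials of Ryll and Wojtaszczyk \cite{RW} for even $n$, the bounded spherical harmonics of He, Wang, Zhang and Zhu \cite{HWZZ} for $n\ge4$, or the Chebyshev forms of Agrachev, Kozhasov and Uschmajew \cite{AKU} for all $n$. These results do not provide a constant independent of $n$. For Chebyshev forms, $C_n$ grows exponentially. Our main theorem removes the dependence on both $n$ and $d$.

\begin{theo}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$ and $d\ge n^3$,
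\begin{equation}\label{eq:main}
\sqrt2\,B_{d,n}\le\A(\Sym^d(\R^n))\le C\,B_{d,n}.
\end{equation}
In particular, in the same range,
\begin{equation}\label{eq:asym}
\sqrt{\frac{\Gamma(\frac n2)}{2^d\,d^{\frac n2-1}}}\le\A(\Sym^d(\R^n))\le C\sqrt{\frac{\Gamma(\frac n2)}{2^d\,d^{\frac n2-1}}}.
\end{equation}
\end{theo}

\begin{remark}
The contribution of Theorem~\ref{thm:main} is the upper bound. The lower bound follows quickly from classical facts, which give $\A(\Sym^d(\R^n))\ge\sqrt{2+(n-2)/d}\,B_{d,n}$ for all $d$ (Proposition~\ref{prop:lower}). Hence the exponent $3$ cannot be replaced by any exponent less than $1$. We do not determine the optimal exponent, and we do not compute $C$.
\end{remark}

As in \cite{RW}, we add many localized forms whose moduli have a bounded sum. Informally, each of our forms is a wide beam of rays. The rays focus in different coordinates at equally spaced times, so that the cross-section of the beam has roughly constant volume most of the time. We place the beams at random, with bounded mean overlap. Where many beams meet, we damp them by outer functions, which preserves the degree.

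Several ingredients come from elsewhere. The phases are astigmatic Bateman--Hillion eikonals (see \cite{FPP}), written in coordinates that realize the Lie ball as a Siegel domain of the third kind \cite{PS}. Damping by outer functions is a standard Hardy space device, used here in the spirit of Bourgain's analytic partitions of unity \cite{Bou}. Building a noise-stable partition from random overlapping sets is related to the construction in \cite{KORW}.

\subsection{Complex and partially symmetric tensors}

In the complex case, \cite[Thm.~1.2]{KT} gives the upper bound $10\sqrt{n\ln d}\binom{d+n-1}{d}^{-1/2}$. Theorem~\ref{thm:main} and a direct application of Gluskin's method \cite{Glu} give the following.

\begin{theo}\label{thm:all}
There is an absolute constant $C$ such that, for all $d\ge3$ and $n\ge2$,
\begin{align*}
\A(\Sym^d(\R^n))&\le C\sqrt{n\ln\min\{n,d\}}\;B_{d,n},\\
\A(\Sym^d(\C^n))&\le C\sqrt{n\ln\min\{n,d\}}\,\binom{d+n-1}{d}^{-1/2}.
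\end{align*}
\end{theo}

The ratio of a space of partially symmetric tensors is defined by the same minimum.

\begin{cor}\label{cor:part}
If $n_j\ge2$ and $d_j\ge n_j^3$ for $j=1,\dots,m$, then, with $C$ as in Theorem~\ref{thm:main},
\[
\prod_{j=1}^mB_{d_j,n_j}\le\A\Big(\bigotimes_{j=1}^m\Sym^{d_j}(\R^{n_j})\Big)\le C^m\prod_{j=1}^mB_{d_j,n_j}.
\]
\end{cor}

\subsection*{Organization}
Section~\ref{sec:prelim} introduces the phases and the random model. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:large} deduces \eqref{eq:asym}. An algebraic computation is left to the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $x\cdot y=\sum x_jy_j$ without conjugation, and $|x|$ for the Hermitian norm.

Set $k=n-2$. Until the end of Subsection~\ref{sub:large-n} we assume that $d\ge n^3$ and that $k$ exceeds a sufficiently large absolute constant. The number $\rho\in(0,\frac1{10}]$ is a small absolute constant, fixed in the proof of Proposition~\ref{prop:bessel}, and
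\[
b_0=\frac{1-\rho}{1+\rho}.
\]
The constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\rho$.

\subsection{Symmetric tensors and forms}

We identify $T$ with the form $f(x)=\sum t_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}=\sum_{|\alpha|=d}f_\alpha x^\alpha$. The Frobenius norm becomes the orthogonally invariant Bombieri--Weyl norm, given by $\|f\|^2=\sum\binom d\alpha^{-1}|f_\alpha|^2$. By Banach's theorem \cite{Ban}, $\|T\|_\infty$ equals the maximum $\|f\|_\infty$ of $|f|$ on the unit sphere of $\K^n$. The reproducing kernel of the space of complex forms is $(Z\cdot\overline{Z'})^d$.

\subsection{Phase functions}

For $Z\in\C^n$ put $a=Z_1-iZ_2$, $b=Z_1+iZ_2$ and $Y=(Z_3,\dots,Z_n)$. Then $Z\cdot Z=ab+Y\cdot Y$ and $|Z|^2=\frac12(|a|^2+|b|^2)+|Y|^2$. We use the coordinates
\[
w=\frac{a+Z\cdot Z}{1+b},\qquad U=\frac Y{1+b},\qquad V=\frac{1-b}{1+b}.
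\]
Their inverse is $b=\frac{1-V}{1+V}$, $Y=(1+b)U$, $a=w-(1+b)U\cdot U$. Consequently,
\begin{equation}\label{eq:quadric}
(1+V)\,Z\cdot Z=(1-V)w+2U\cdot U.
\end{equation}
Let $\mathcal D$ be the set where $|b|<1$, $|w|<1$ and $1-2|Z|^2+|Z\cdot Z|^2\ge0$. It is a neighbourhood of $0$, and $\Re V>0$ on it.

For $j=1,\dots,k$ put
\[
\theta_j=\frac\pi2+\frac{\pi j}k,\qquad w_j=e^{2i\theta_j}w,\qquad\kappa_j=\frac{1-w_j}{1+w_j}.
\]
For $\eta,\lambda\in\R^k$ let $\zeta(\eta,\lambda)\in\C^k$ have coordinates $e^{-i\theta_j}(\eta_j+i\lambda_j)$. Define functions of $Z$ by
\begin{gather*}
H_\lambda=V-|\lambda|^2-2\sum_j\frac{(e^{i\theta_j}U_j-i\lambda_j)^2}{1+w_j},\\
\eta_j^*=i\lambda_j+\frac{2(e^{i\theta_j}U_j-i\lambda_j)}{1+w_j},\qquad
Q_{\lambda,\eta}=\sum_j\frac{(\eta_j-\eta_j^*)^2}{k+\kappa_j}.
\end{gather*}
Note that $H_\lambda(0)=1+|\lambda|^2\ge1$. The next lemma is proved in the appendix.

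\begin{lem}\label{lem:alg}
Suppose that $|b|<1$, $|w|<1$ and $U=\frac12(\zeta+w\bar\zeta)$, where $\zeta=\zeta(\eta,\lambda)$. Then
\[
\eta^*=\eta,\qquad H_\lambda=V-\bar\zeta\cdot U+i\eta\cdot\lambda,\qquad
\Re H_\lambda=\frac{1-2|Z|^2+|Z\cdot Z|^2}{|1+b|^2(1-|w|^2)}.
\]
Moreover, $\Re H_\lambda\ge0$ and $\Re(H_\lambda+Q_{\lambda,\eta})\ge0$ on $\mathcal D$ for all $\eta,\lambda\in\R^k$.
\end{lem}

Let $x=(z,y)\in\Sph\subset\C\times\R^k$, where $z=x_1+ix_2$ and $|z|<1$. The function $w(\tau x)=\tau\frac{\tau+\bar z}{1+\tau z}$ is a finite Blaschke product, so $\tau x$ lies in the interior of $\mathcal D$ for $|\tau|<1$. At $Z=e^{it}x$ put $u=t-\arg(1+b)$, $\xi=y/|1+b|$ and $v=\Im V$. Then
\[
w=e^{2iu},\qquad U=e^{iu}\xi,\qquad V=|\xi|^2+iv,
\]
and $x$ is recovered as
\begin{equation}\label{eq:X}
x=X(u,\xi,v):=\frac{\big(e^{-iu}(1-V),\,2\xi\big)}{|1+V|},\qquad V=|\xi|^2+iv.
\end{equation}
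Differentiation gives $\partial_tV=-\frac i2(1-V^2)$ and $\partial_tu=\frac12(1+|\xi|^2)\ge\frac12$. Thus $u$ also parametrizes the circle, and
\begin{equation}\label{eq:motion}
\partial_u\xi=-\frac{v\,\xi}{1+|\xi|^2},\qquad
\partial_uv=-\frac{1-|\xi|^4+v^2}{1+|\xi|^2}.
\end{equation}
With $u_j=u+\theta_j$, we have at these points
\begin{equation}\label{eq:bdry}
\kappa_j=-i\tan u_j,\qquad\eta_j^*=\frac{\xi_j-\lambda_j\sin u_j}{\cos u_j}.
\end{equation}
The equal spacing of the $\theta_j$ gives the first identity below, and logarithmic differentiation gives the other two:
\begin{equation}\label{eq:trig}
\prod_j|\cos u_j|=2^{1-k}|\sin ku|,\qquad
\sum_j\tan u_j=-k\cot ku,\qquad
\sum_j\frac1{\cos^2u_j}=\frac{k^2}{\sin^2ku}.
\end{equation}
The letter $I$ denotes one of the $2k$ open intervals into which the multiples of $\pi/k$ cut $[0,2\pi]$. Its midpoint is $u_I$.

\subsection{The probabilistic model}\label{sub:model}

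Let
\[
W(A)=\{\zeta\in\C^k:\ ||\zeta|^2-2\rho|\le A/k,\ \ |\zeta\cdot\zeta|\le A/k\},
\]
and put $W=W(1)$ and $W'=W(21)$. These sets are invariant under $O(k)$ and under unimodular scalars. Write $W_\lambda=\{\eta:\zeta(\eta,\lambda)\in W\}$, and define $W'_\lambda$ in the same way.

If $q+ip\in W(A)$ with $q,p\in\R^k$, then $||q|^2-\rho|$, $||p|^2-\rho|$ and $|q\cdot p|$ are at most $A/k$. Conversely, $q+ip\in W(A)$ if all three are at most $A/(4k)$. For fixed $A$, each of these two shells has volume comparable to
\[
\beta=\frac{(\pi\rho)^{k/2}}{\Gamma(\frac k2+1)}.
\]
Given $q$, the condition on $q\cdot p$ selects a fraction $\asymp k^{-1/2}$ of the second shell. Hence
\begin{equation}\label{eq:vol}
\vol W\asymp\vol W'\asymp\beta^2/\sqrt k.
\end{equation}

The \emph{ray} of $(\eta,\lambda)$ is
\[
q_{\eta,\lambda}(u)=\Re\big(e^{-iu}\zeta(\eta,\lambda)\big)=(\eta_j\cos u_j+\lambda_j\sin u_j)_j.
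\]
The set $S_{\lambda,I}=\{q_{\eta,\lambda}(u):u\in I,\ \eta\in W_\lambda\}$ is contained in $\Sigma=\{q:||q|^2-\rho|\le1/k\}$.

\begin{lem}\label{lem:swept}
If $q$ is a random point of $\Sigma$ with an $O(k)$-invariant law, then
\[
\E\vol\{\lambda:q\in S_{\lambda,I}\}\lesssim2^{-k}\beta/\sqrt k.
\]
\end{lem}

\begin{proof}
Fix $q$ and $\lambda$. If $q_{\eta,\lambda}(u)=q$, then $e^{-iu}\zeta(\eta,\lambda)=q+ip(u)$, where
\[
p_j(u)=\frac{\lambda_j-q_j\sin u_j}{\cos u_j},\qquad p_j'=-q_j+p_j\tan u_j.
\]
Let $\varphi(t)=\min\{1,(2-k|t|)_+\}$ and $\Xi(u)=\varphi(|p|^2-\rho)\,\varphi(q\cdot p)$. The indicator of $q\in S_{\lambda,I}$ is at most $\sup_I\Xi$, and
\[
\sup_I\Xi\le\int_I\Big(\frac k\pi\Xi+|\Xi'|\Big)\dd u
\lesssim k\int_I\mathbf 1_{\mathcal P_q}(p)\Big(1+\Big|\sum_jp_j^2\tan u_j\Big|+\Big|\sum_jq_jp_j\tan u_j\Big|\Big)\dd u.
\]
Here $\mathcal P_q=\{p:||p|^2-\rho|\le2/k,\ |q\cdot p|\le2/k\}$ has volume $O(\beta/\sqrt k)$. We integrate in $\lambda$ and use $\mathrm d\lambda=2^{1-k}|\sin ku|\dd p$.

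If $p$ is uniform in $\mathcal P_q$, the law of $(q,p)$ is $O(k)$-invariant. For $X_j=p_j^2$ or $X_j=q_jp_j$, the $X_j$ are therefore exchangeable, with $\E X_j^2\le3/k^2$. By \eqref{eq:trig},
\[
\E\Big(\sum_jX_j\tan u_j\Big)^2\le\frac6{k^2}\Big(\Big(\sum_j\tan u_j\Big)^2+\sum_j\tan^2u_j\Big)\le\frac{12}{\sin^2ku}.
\]
The factors $|\sin ku|$ cancel. Since $I$ has length $\pi/k$, the claim follows.
\end{proof}

Let $\Lambda$ consist of $\lceil2^k\sqrt k\,\rho^{-k/2}\rceil$ independent uniform points of the unit ball of $\R^k$. Their density is $\mu\asymp2^k\sqrt k/\beta$, so \eqref{eq:vol} gives
\begin{equation}\label{eq:mass}
\mu\vol W\asymp\mu\vol W'\asymp2^k\beta.
\end{equation}

We also need rotated copies of the whole configuration. For uniform $x=(z,y)\in\Sph$ we have $\mathbb P(|z|\ge t)=(1-t^2)^{k/2}$ when $0\le t\le1$. Put
\[
\sigma_0=(1-b_0^2)^{k/2}=\frac{(4\rho)^{k/2}}{(1+\rho)^k},\qquad
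\chi(x)=\exp\Big(-\frac k\rho(b_0-|z|)_+\Big).
\]
Concavity of $\ln(1-t^2)$ gives $\mathbb P(|z|\ge b_0-h)\le\sigma_0e^{kh/(4\rho)}$ for $h\ge0$. Hence $\E\chi\le\frac43\sigma_0$.

Let $L=\lceil1/\sigma_0\rceil$. Choose independent Haar matrices $R_1,\dots,R_L\in O(n)$, independently of $\Lambda$, and set
\[
M^{(\nu)}(x)=\frac{1+\sum_{l\ne\nu}\chi(R_lR_\nu^{-1}x)}{\chi(x)}.
\]
Since $\chi\le1$, we have $M^{(\nu)}\ge1$ and
\begin{equation}\label{eq:partition}
\sum_{\nu=1}^L\frac1{M^{(\nu)}(R_\nu x)}\le1,\qquad\E M^{(\nu)}(x)\le\frac3{\chi(x)}.
\end{equation}
Each $M^{(\nu)}$ is a finite sum of positive functions $\omega$ satisfying
\begin{equation}\label{eq:moderate}
|\ln\omega(x)-\ln\omega(x')|\le\frac{2k}\rho\,|P_\omega(x-x')|,
\end{equation}
where $P_\omega$ is an orthogonal projection of rank at most $4$.

\section{Upper bounds}\label{sec:upper}

We construct a family of complex forms and state four estimates for it. After proving them, we add the forms with suitable signs and pass to the real or imaginary part.

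\subsection{The construction}

Fix $M=M^{(\nu)}$. We omit the index $\nu$ until Subsection~\ref{sub:large-n}. Define
\[
N_I(q)=\sum_{\lambda\in\Lambda}\mathbf 1_{S_{\lambda,I}}(q),\qquad
M_I(q)=\sum_{l\in\mathbb Z}\frac{M(X(u_I,q,l/k))}{1+l^2},\qquad
\Theta(u)=\prod_j\Big(1+\frac{\tan^2u_j}{k^2}\Big)^{1/2}.
\]
For $\lambda\in\Lambda$, $\eta\in W_\lambda$ and $u\in I$, put
\[
\psi_{\lambda,\eta}(u)=\ln\big(\Theta(u)N_I(q)M_I(q)\big),\qquad q=q_{\eta,\lambda}(u).
\]
This function is nonnegative and integrable. The outer function
\[
m_\lambda(w,\eta)=\exp\Big(-\frac1\pi\int_0^{2\pi}\frac{e^{2iu}+w}{e^{2iu}-w}\,\psi_{\lambda,\eta}(u)\dd u\Big)
\]
is bounded by $1$ in the unit disc and positive at $w=0$. By Fatou's theorem (see \cite{Gar}), its nontangential limits satisfy
\begin{equation}\label{eq:outer}
|m_\lambda(e^{2iu},\eta)|=e^{-\psi_{\lambda,\eta}(u)-\psi_{\lambda,\eta}(u+\pi)}\le e^{-\psi_{\lambda,\eta}(u)}\quad\text{for almost every }u.
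\end{equation}
We set $m_\lambda(w,\eta)=0$ for $\eta\notin W_\lambda$.

Let $s=k^3/2$, so that $s\le d/2$, and let $G(h)=(1-e^{-h})/h$. For $\lambda\in\Lambda$ and $r\in\frac1k\mathbb Z\cap[-1,1]$ define
\begin{gather*}
E_\lambda=\Big(\frac s{\pi k}\Big)^{k/2}\int_{W_\lambda}m_\lambda(w,\eta)\,e^{-s(H_\lambda+Q_{\lambda,\eta})}\dd\eta,\\
\Phi_{\lambda,r}=G\big(k(V-\rho)\big)^5\,E_\lambda\,\frac d{\big(1+d(H_\lambda-ir)\big)^2}.
\end{gather*}
We have
\begin{equation}\label{eq:G}
|G(h)|\lesssim\frac{e^{(-\Re h)_+}}{1+|h|}.
\end{equation}
By Lemma~\ref{lem:alg}, $\Phi_{\lambda,r}$ is bounded on $\mathcal D$ and holomorphic in its interior. Let $f_{\lambda,r}$ be the homogeneous part of degree $d$ of its Taylor series at $0$. If $\tau Z$ lies in the interior of $\mathcal D$ for $|\tau|<1$, then
\begin{equation}\label{eq:cauchy}
f_{\lambda,r}(Z)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_{\lambda,r}(e^{it}Z)\,e^{-idt}\dd t,
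\end{equation}
where the integrand is understood as a radial limit.

\begin{prop}\label{prop:sup}
For every outcome of the random choices and every $x\in\Sph$,
\[
\sum_{\lambda,r}|f_{\lambda,r}(x)|\lesssim\frac1{M(x)}.
\]
\end{prop}

\begin{prop}\label{prop:mean}
We have $\E\sum_{\lambda\in\Lambda}\int m_\lambda(0,\eta)\dd\eta\gtrsim2^k\beta$.
\end{prop}

To bound the norms from below we evaluate on the cone $Z\cdot Z=0$. The sets
\[
\mathcal T_{\lambda,r}=\Big\{\eta\in W'_\lambda:\ -\frac1{2k}\le r-\lambda\cdot\eta<\frac1{2k}\Big\}
\]
partition $W'_\lambda$. For $\eta\in\mathcal T_{\lambda,r}$ put $\zeta=\zeta(\eta,\lambda)$ and $V_0=\frac12|\zeta|^2+i(r-\lambda\cdot\eta)$. Let $Z=Z_{\lambda,r}(\eta)$ be the point with
\begin{equation}\label{eq:test}
w=-\frac{\zeta\cdot\zeta}{2(1+\overline{V_0})},\qquad
U=\frac{\zeta+w\bar\zeta}2,\qquad
V=V_0+\frac w2\,\bar\zeta\cdot\bar\zeta.
\end{equation}
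Then $w$, $V-\rho$ and $b-b_0$ are $O(1/k)$. By \eqref{eq:quadric} and Lemma~\ref{lem:alg},
\begin{equation}\label{eq:null}
Z\cdot Z=0,\qquad a=(1+b)w,\qquad\eta^*=\eta,\qquad H_\lambda(Z)=ir,\qquad|Z|^2=\tfrac12.
\end{equation}
Finally, let $g$ be a centered Gaussian vector in $\R^k$ with covariance $\frac{k+1}{2s}\mathrm{Id}$, and put
\[
\widetilde m_\lambda(\eta)=\E_g\,m_\lambda(0,\eta+g).
\]

\begin{prop}\label{prop:value}
For $\eta\in\mathcal T_{\lambda,r}$ we have $|f_{\lambda,r}(Z_{\lambda,r}(\eta))|\ge c\,\widetilde m_\lambda(\eta)-Ck^{-1/2}$.
\end{prop}

\begin{prop}\label{prop:bessel}
Every complex form $f$ of degree $d$ satisfies
\[
\int_{\mathcal T_{\lambda,r}}|f(Z_{\lambda,r}(\eta))|^2\dd\eta\lesssim2^{-d}(1+\rho)^k\Big(\frac\pi d\Big)^{k/2}\|f\|^2.
\]
\end{prop}

\subsection{Estimates on the real sphere}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
By continuity we may assume $|z|<1$. We use \eqref{eq:cauchy} with $Z=x$, and the variables $u,\xi,v$ of \eqref{eq:X}.

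\emph{Step 1: summation over $r$.} The positive bounded harmonic function
\[
h(\tau)=\sum_r\Re\frac1{1/d+H_\lambda(\tau x)-ir}
\]
dominates $\sum_rd\,|1+d(H_\lambda-ir)|^{-2}$. If $|\tau|=1-1/k$, Harnack's inequality gives $\Re H_\lambda(\tau x)\ge1/(2k)$. Comparing the sum with an integral, we get $h(\tau)\le2k+\pi k$ there.

An interval $I$ of values of $u$ corresponds to an arc of values of $t$ of length at most $2\pi/k$. For a suitable $\tau$ of modulus $1-1/k$, the Poisson kernel is $\gtrsim k$ on this arc. The integral of $h$ over the arc is therefore $O(1)$. Together with \eqref{eq:G}, this gives
\begin{equation}\label{eq:step1}
\sum_{\lambda,r}|f_{\lambda,r}(x)|\lesssim\sum_I\sum_\lambda\operatorname*{ess\,sup}_{u\in I}G_*(u)|E_\lambda|,\qquad
G_*(u)=\frac{e^{5k(\rho-|\xi|^2)_+}}{(1+k|v|)^5}.
\end{equation}

\emph{Step 2: summation over $\lambda$.} Since $w(\tau x)$ is a finite Blaschke product, radial approach in $\tau$ is nontangential in $w$. By Fubini's theorem and dominated convergence, we may take boundary values under the integral defining $E_\lambda$ for almost every $u$.

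Substitute $q=q_{\eta,\lambda}(u)$ in that integral. By \eqref{eq:bdry},
\[
\Re Q_{\lambda,\eta}=\sum_j\alpha_j(q_j-\xi_j)^2,\qquad
\alpha_j=\frac k{k^2\cos^2u_j+\sin^2u_j}\in\Big[\frac1k,k\Big].
\]
Let $K_u(q)=\prod_j(s\alpha_j/\pi)^{1/2}e^{-s\alpha_j(q_j-\xi_j)^2}$. This Gaussian density has mean $\xi$ and coordinate variances at most $k^{-2}$. The essential point is that it does not depend on $\lambda$.

We have $\prod_j(k\alpha_j\cos^2u_j)^{-1/2}=\Theta(u)$ and $|e^{-sH_\lambda}|\le1$. Hence \eqref{eq:outer} yields
\[
|E_\lambda|\le\int_{S_{\lambda,I}}\frac{K_u(q)}{N_I(q)M_I(q)}\dd q\qquad\text{for almost every }u\in I.
\]
Summation over $\lambda$ cancels $N_I$. With $\Gamma_I=\mathbf 1_\Sigma/M_I$, the right side of \eqref{eq:step1} is at most
\begin{equation}\label{eq:step2}
\sum_I\int\sup_{u\in I}\big(G_*(u)K_u(q)\big)\,\Gamma_I(q)\dd q.
\end{equation}

\emph{Step 3: the supremum over $u$.} By \eqref{eq:motion},
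\[
|\partial_u\xi|\le|v|/2,\qquad|\partial_u\ln G_*|\lesssim k(1+|\xi|^2)(1+k|v|).
\]
Also $|\partial_u\ln\alpha_j|\le\min\{k,2|\tan u_j|\}$. As the $u_j$ are equally spaced modulo $\pi$, the squares of these numbers sum to $O(k^2)$. Thus
\[
\int(\partial_u\ln K_u)^2K_u\dd q=\sum_j\Big(2s\alpha_j(\partial_u\xi_j)^2+\tfrac12(\partial_u\ln\alpha_j)^2\Big)\lesssim k^2(1+k|v|)^2.
\]
Apply $\sup_IF\le\int_I(\frac k\pi F+|F'|)$ to $F=G_*K_u(q)$, and then the Cauchy--Schwarz inequality in $q$. This bounds \eqref{eq:step2} by a constant times
\begin{equation}\label{eq:step3}
\sum_I\int_Ik\,G_*(u)(1+|\xi|^2)(1+k|v|)\Big(\int\Gamma_I^2K_u\dd q\Big)^{1/2}\dd u.
\end{equation}

\emph{Step 4: the weight.} Fix $u\in I$. Put $\delta=q-\xi$ and $\Delta=2|\xi\cdot\delta|+|\delta|^2$, so that $||q|^2-|\xi|^2|\le\Delta$. Let $l=\lfloor kv\rfloor$, $V'=|q|^2+il/k$ and $x'=X(u_I,q,l/k)$. Then $|V'-V|\le\Delta+1/k$. From \eqref{eq:X} and $2|\xi|\le|1+V|$ we get
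\[
\Big|x'-x-\frac{(0,2\delta)}{|1+V'|}\Big|\lesssim\frac1k+\Delta.
\]
By \eqref{eq:moderate}, every summand $\omega$ of $M$ satisfies $\omega(x)/\omega(x')\lesssim\exp\big(Ck(|P_\omega(0,\delta)|+\Delta)\big)$. Moreover,
\[
\Big(\frac{M(x)}{M(x')}\Big)^2\le\sum_\omega\frac{\omega(x)}{M(x)}\Big(\frac{\omega(x)}{\omega(x')}\Big)^2,\qquad
\Gamma_I(q)\le\frac{1+l^2}{M(x')}\,e^{7(1+k\Delta-k||\xi|^2-\rho|)}.
\]
The first inequality is Jensen's. The second holds because the exponent is nonnegative for $q\in\Sigma$.

Under $K_u$, the vector $k\delta$ is centered Gaussian with covariance at most $\mathrm{Id}$. For any fixed $C$ and large $k$, the variables $e^{Ck|P_\omega(0,\delta)|}$ and $e^{Ck|\delta|^2}$ thus have bounded means. The mean of $e^{Ck|\xi\cdot\delta|}$ is at most $2e^{C^2|\xi|^2/2}$. H\"older's inequality now gives
\[
\Big(\int\Gamma_I^2K_u\dd q\Big)^{1/2}\lesssim\frac{(1+k|v|)^2}{M(x)}\,e^{C|\xi|^2-7k||\xi|^2-\rho|}.
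\]
For large $k$ we have $(1+|\xi|^2)e^{C|\xi|^2}\lesssim e^{k||\xi|^2-\rho|}$. So \eqref{eq:step3} is at most a constant times
\[
\frac1{M(x)}\int_0^{2\pi}\frac{k\,e^{-k||\xi|^2-\rho|}}{(1+k|v|)^2}\dd u.
\]
The part where $|\xi|^2>\frac12$ contributes at most $2\pi ke^{-k/4}$ to the integral. The remaining part is a single arc of the circle, since it is given by $|1+e^{it}z|\ge\sqrt2|y|$. On this arc $\partial_uv\le-\frac12$ by \eqref{eq:motion}, so its contribution is at most $4$.
\end{proof}

\subsection{The cost of damping}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The expectation equals $\mu\vol W\cdot\E'm_{\lambda}(0,\eta)$. Under $\E'$, the point $\lambda$ is the first point of $\Lambda$, and $\zeta(\eta,\lambda)$ is uniform in $W$. The other points and the rotations keep their laws and are independent of $(\eta,\lambda)$.

For $u\in I$, the point $q=q_{\eta,\lambda}(u)$ has an $O(k)$-invariant law on $\Sigma$. Lemma~\ref{lem:swept} gives
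\[
\E'N_I(q)\le1+C\mu2^{-k}\beta/\sqrt k\lesssim1.
\]
Every point $X(u_I,q,v)$ has $|z|\ge\frac{1-|q|^2}{1+|q|^2}\ge b_0-2/k$, so $\chi\gtrsim1$ there. Hence $\E'M_I(q)\lesssim1$ by \eqref{eq:partition}. Finally, the factors of $\Theta$ are the boundary values of $\big|\frac{k+1+(k-1)w_j}{k(1+w_j)}\big|$. By Jensen's formula the mean of $\ln\Theta$ is $k\ln(1+1/k)\le1$.

By concavity of the logarithm, $\E'\int_0^{2\pi}\psi_{\lambda,\eta}\lesssim1$. By convexity of the exponential, $\E'm_\lambda(0,\eta)\gtrsim1$. The claim follows from \eqref{eq:mass}.
\end{proof}

\subsection{Estimates on the null cone}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $Z=Z_{\lambda,r}(\eta)$. For $|\tau|\le1+\rho$ we have $|1+\tau b|\ge\rho/2$ and
\[
w(\tau Z)=\frac{\tau a}{1+\tau b}=O(1/k).
\]
Hence $V$, $H_\lambda$ and the vector $\eta^*$ are holomorphic in $\tau$ on this disc, with norms $O(1)$. By \eqref{eq:null}, $\tau Z\in\mathcal D$ for $|\tau|\le1$, and \eqref{eq:cauchy} applies. We examine the three factors of $\Phi_{\lambda,r}(e^{it}Z)$ for $|t|\le\pi$.

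First, $\Re V(e^{it}Z)\ge\frac{1-|b|}{1+|b|}=\rho-O(1/k)$ and $|V(e^{it}Z)-V(Z)|\gtrsim|t|$. By \eqref{eq:G}, the first factor is $O((1+k|t|)^{-5})$. At $t=0$, the number $k(V-\rho)$ has bounded real part and imaginary part in $[-1,1]$. As $G$ has no zeros in this strip, $G_0:=G(k(V(Z)-\rho))^5$ satisfies $|G_0|\asymp1$.

Second, $\eta'\mapsto\Re(H_\lambda+Q_{\lambda,\eta'})$ is a nonnegative quadratic polynomial on $\R^k$. Since $|\kappa_j|\le3$, its quadratic part is diagonal with coefficients $\Re\frac1{k+\kappa_j}\ge\frac k{(k+3)^2}$. Gaussian integration gives $|E_\lambda|\le(1+3/k)^k\le e^3$.

Third, $h(t)=H_\lambda(e^{it}Z)-ir$ satisfies $h(0)=0$ and $\Re h\ge0$. Thus
\[
h(t)=-i\gamma t+O(t^2)
\]
with $\gamma$ real. At $t=0$ we have $\partial_tU=iU/(1+b)$, $\partial_tw=O(1/k)$ and $\nabla_UH_\lambda=-2\bar\zeta$. Therefore
\[
\gamma=\frac{1-V^2}2+\frac{2\,\bar\zeta\cdot U}{1+b}+O(1/k)=\frac{(1+\rho)^2}2+O(1/k)\in[\tfrac12,1].
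\]

Choose a constant $t_0>0$ such that $|h(t)|\ge|t|/4$ for $|t|\le t_0$. The mean value property gives
\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{d}{|1+dh(t)|^2}\dd t\le\Re\frac1{1/d+H_\lambda(0)-ir}\le1.
\]
So the range $|t|\ge t_0$ contributes $O(k^{-5})$ to \eqref{eq:cauchy}. In the range $\sqrt k/d\le|t|\le t_0$ the integrand is $O(d^{-1}t^{-2})$, and the contribution is $O(k^{-1/2})$.

Now let $t=y/d$ with $|y|\le\sqrt k$. Then $dh(t)=-i\gamma y+O(k/d)$, and the first factor is $G_0+O(k^{-1/2})$. Moreover, $|\eta^*-\eta|\lesssim|t|$ and $\frac1{k+\kappa_j}=\frac1{k+1}+O(k^{-3})$. Since $s=k^3/2\le d$, for $\eta'\in W_\lambda$ we obtain
\[
sQ_{\lambda,\eta'}=\frac s{k+1}|\eta'-\eta|^2+O\big(|\eta'-\eta|^2+k^{-1/2}\big).
\]
The error is bounded, because $|\eta'-\eta|\le2$. The Schwarz lemma gives $m_\lambda(w,\eta')=m_\lambda(0,\eta')+O(1/k)$, and $\E|g|^2=O(1/k)$. It follows that
\[
e^{sH_\lambda}E_\lambda=(1+1/k)^{k/2}\,\widetilde m_\lambda(\eta)+O(k^{-1/2}).
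\]
Insert these approximations in \eqref{eq:cauchy} and extend the integral to $\R$:
\[
f_{\lambda,r}(Z)=e^{-isr}G_0\Big(1+\frac1k\Big)^{k/2}\widetilde m_\lambda(\eta)\;\frac1{2\pi}\int_\R\frac{e^{-i(1-\gamma s/d)y}}{(1-i\gamma y)^2}\dd y+O(k^{-1/2}).
\]
By Fourier inversion, the integral divided by $2\pi$ equals $\gamma^{-1}\vartheta e^{-\vartheta}$, where $\vartheta=1/\gamma-s/d\in[\frac12,2]$. This is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
Write $Z=Z_{\lambda,r}(\eta)$, and use primes for the quantities attached to another point $\eta'\in\mathcal T_{\lambda,r}$. By Schur's test for the reproducing kernel, the left side is at most
\[
\|f\|^2\sup_\eta\int_{\mathcal T_{\lambda,r}}|Z\cdot\overline{Z'}|^d\dd\eta'.
\]
Choose $\phi\in[-\pi,\pi]$ minimizing $|Z-e^{i\phi}Z'|$. As $|Z|^2=|Z'|^2=\frac12$,
\begin{equation}\label{eq:kernel}
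|Z\cdot\overline{Z'}|^d=2^{-d}\big(1-|Z-e^{i\phi}Z'|^2\big)^d\le2^{-d}e^{-d|Z-e^{i\phi}Z'|^2}.
\end{equation}

Let $P$ be the orthogonal projection of $\C^k$ onto the span of $\zeta$ and $\bar\zeta$, and let $P^\perp=\mathrm{Id}-P$. Both commute with conjugation, and $PY=Y$. Hence
\[
|Z-e^{i\phi}Z'|^2=|P^\perp Y'|^2+\Delta^2,
\]
where $\Delta$ is the distance in $\C^n$ between the points $(a,b,Y)$ and $e^{i\phi}(a',b',PY')$. By \eqref{eq:test},
\begin{equation}\label{eq:perp}
|P^\perp Y'|\ge\frac{|1+b'|}2(1-|w'|)\,|P^\perp\zeta'|\ge\frac{1-C/k}{1+\rho}\,|P^\perp(\zeta'-\zeta)|.
\end{equation}

We claim that $\varepsilon:=|P(\zeta'-\zeta)|$ is $O(\Delta)$. Consider the map
\[
(a,b,Y)\mapsto\frac{2(U-w\bar U)}{1-|w|^2},\qquad w=\frac a{1+b},\quad U=\frac Y{1+b}.
\]
It sends $(a,b,Y)$ to $\zeta$ and $(a',b',PY')$ to $P\zeta'$. On the convex set $\{|a|\le\frac14,\ \Re b\ge0,\ |Y|\le1\}$ it is Lipschitz with a numerical constant. Thus
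\[
\varepsilon\le C_1(\Delta+|\phi|),
\]
with $C_1$ independent of $\rho$.

To bound $\phi$, note that \eqref{eq:test} gives $1+V=(1-|w|^2)(1+V_0)$. Therefore
\[
r-\lambda\cdot\eta=\Im V_0=\frac{-2\Im b}{|1+b|^2-|a|^2}.
\]
Regard the right side as a function of $(|a|,|b|,\arg b)$ within $O(1/k)$ of $(0,b_0,0)$. Its last partial derivative is $-\frac12(1-\rho^2)+O(1/k)$, and the other two are $O(1/k)$. Also, $|a|$ and $|b|$ differ from $|a'|$ and $|b'|$ by at most $\sqrt2\Delta$, while
\[
|\lambda\cdot(\eta'-\eta)|=|\Im(\bar\zeta\cdot(\zeta'-\zeta))|\le2\sqrt\rho\,\varepsilon.
\]
For large $k$ it follows that $|\arg b-\arg b'|\le\Delta+8\sqrt\rho\,\varepsilon$. Since $|b-e^{i\phi}b'|\le\sqrt2\Delta$ and $|b|,|b'|\ge\frac12$, we get
\[
|\phi|\le C_2(\Delta+\sqrt\rho\,\varepsilon),
\]
with $C_2$ independent of $\rho$. We fix $\rho$ so that $C_1C_2\sqrt\rho\le\frac12$. The claim follows.

By the claim and \eqref{eq:perp},
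\[
|Z-e^{i\phi}Z'|^2\ge\frac{(1-C/k)^2}{(1+\rho)^2}\,|P^\perp(\zeta'-\zeta)|^2+c\,|P(\zeta'-\zeta)|^2.
\]
The right side is a quadratic form in $\eta'-\eta\in\R^k$. All its eigenvalues are $\gtrsim1$, and all but at most four equal $(1-C/k)^2(1+\rho)^{-2}$. Its determinant is therefore $\gtrsim(1+\rho)^{-2k}$. Integrating \eqref{eq:kernel} completes the proof.
\end{proof}

\subsection{Real symmetric tensors in large dimension}\label{sub:large-n}

\begin{proof}[Proof of the upper bound in \eqref{eq:main} for large $n$]
Let $\eta\in W_\lambda$. Replacing $\eta$ by $\eta-g$ changes each of $|\zeta|^2$ and $\zeta\cdot\zeta$ by at most $5/k$ in mean absolute value. By Markov's inequality, $\eta-g\in W'_\lambda$ with probability at least $\frac12$. Since $m_\lambda(0,\cdot)\ge0$,
\[
\int_{W'_\lambda}\widetilde m_\lambda(\eta)\dd\eta\ge\frac12\int m_\lambda(0,\eta)\dd\eta.
\]
Propositions~\ref{prop:mean} and~\ref{prop:value}, together with \eqref{eq:mass}, now give for large $k$
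\[
\E\sum_{\lambda,r}\int_{\mathcal T_{\lambda,r}}|f_{\lambda,r}(Z_{\lambda,r}(\eta))|\dd\eta\ge(c-Ck^{-1/2})\,2^k\beta\gtrsim2^k\beta.
\]
The expected total volume of the sets $\mathcal T_{\lambda,r}$ is $\mu\vol W'\lesssim2^k\beta$. By the Cauchy--Schwarz inequality, the same lower bound holds with $|f_{\lambda,r}|^2$ in place of $|f_{\lambda,r}|$.

Restore the index $\nu$, sum over it, and apply Proposition~\ref{prop:bessel}. For some outcome of the random choices,
\[
\sum_{\nu,\lambda,r}\|f^{(\nu)}_{\lambda,r}\|^2\gtrsim\frac{2^d}{(1+\rho)^k}\Big(\frac d\pi\Big)^{k/2}L\,2^k\beta\ge\frac{2^d\,d^{k/2}}{\Gamma(\frac k2+1)}\gtrsim B_{d,n}^{-2}.
\]
The middle step uses $L\ge1/\sigma_0$, and the last one is Proposition~\ref{prop:binom}.

By averaging over signs, some sum $F(x)=\sum_{\nu,\lambda,r}\pm f^{(\nu)}_{\lambda,r}(R_\nu x)$ has $\|F\|^2\gtrsim B_{d,n}^{-2}$. By Proposition~\ref{prop:sup} and \eqref{eq:partition}, $|F|\lesssim1$ on $\Sph$. Write $F=F_1+iF_2$ with real forms $F_1,F_2$. Then $\|F\|^2=\|F_1\|^2+\|F_2\|^2$, so one of the two has norm ratio $O(B_{d,n})$.
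\end{proof}

\subsection{The remaining upper bounds}

\begin{proof}[Proof of the upper bound in \eqref{eq:main} for bounded $n$]
Only finitely many values of $n$ remain, so constants may depend on $n$. The Chebyshev form \cite{AKU}
\[
f=\sum_j(-1)^j\binom d{2j}x_1^{d-2j}(x_2^2+\dots+x_n^2)^j
\]
equals $\cos(d\arccos x_1)$ on $\Sph$, so $\|f\|_\infty=1$. Its terms are orthogonal, and
\[
\|f\|^2=\sum_j\binom d{2j}\big\|(x_2^2+\dots+x_n^2)^j\big\|^2=\sum_j\binom d{2j}\prod_{l=0}^{j-1}\frac{2l+n-1}{2l+1}.
\]
The product is at least $c_nj^{n/2-1}$. The terms with $j\ge d/8$ give $\|f\|^2\ge c_n'2^dd^{n/2-1}$. Proposition~\ref{prop:binom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
In the real case use \eqref{eq:KT} for $d<n^3$, and \eqref{eq:main} otherwise.

In the complex case, by \cite[Thm.~1.2]{KT}, it suffices to prove the bound with $\ln n$. Let $z$ maximize $|f|$ on the complex unit sphere, and let $z'\perp z$ be a unit vector. Then $|f(z+\tau z')|\le\sqrt e\,\|f\|_\infty$ for $|\tau|\le d^{-1/2}$. By the Schwarz lemma, $|f|\ge\frac12\|f\|_\infty$ within Fubini--Study distance $c/\sqrt d$ of $z$. A ball of radius $\epsilon$ in $\mathbb{CP}^{n-1}$ has normalized volume $\sin^{2(n-1)}\epsilon$. Hence there are $J\le(Cd)^{n-1}$ unit vectors $z_l$ such that $\|f\|_\infty\le2\max_l|f(z_l)|$ for all $f$.

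Let $N=\binom{d+n-1}d$, let $f$ be a standard complex Gaussian form, and put $t^2=\ln(2+4J/N)$. \v Sid\'ak's inequality \cite{Sid} says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So all $|\Re f(z_l)|$ and $|\Im f(z_l)|$ are at most $t$ with probability at least
\[
(1-e^{-t^2})^{2J}>e^{-N}.
\]
On the other hand, $\mathbb P(\|f\|^2\le N/e^2)\le(N/e^2)^N/N!\le e^{-N}$. Some $f$ therefore has $\|f\|_\infty\le2\sqrt2\,t$ and $\|f\|\ge\sqrt N/e$. Since $N\ge(d/n)^{n-1}$, we have $t^2\lesssim n\ln n$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The next proposition contains the lower bound in \eqref{eq:main}.

\begin{prop}\label{prop:lower}
For all $d\ge1$ and $n\ge2$,
\[
\A(\Sym^d(\R^n))\ge B_{d-1,n}=\sqrt{2+\frac{n-2}d}\;B_{d,n}.
\]
\end{prop}

\begin{proof}
Let $\mathfrak x$ be a standard Gaussian vector in $\R^n$. The monomial $x^\alpha$ differs from the Hermite polynomial $\mathrm{He}_\alpha$ by terms of lower degree. The $\mathrm{He}_\alpha(\mathfrak x)$ are orthogonal, with second moments $\alpha!$. Hence every real form $f$ of degree $d$ satisfies
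\begin{equation}\label{eq:hermite}
d!\,\|f\|^2=\sum_\alpha\alpha!f_\alpha^2\le\E f(\mathfrak x)^2.
\end{equation}
Also $\E|\mathfrak x|^{2d}=d!\,B_{d,n}^{-2}$.

We have $\sum_j\|\partial_jf\|^2=d^2\|f\|^2$, and Banach's theorem gives $|\nabla f(x)|\le d\,\|f\|_\infty|x|^{d-1}$. Applying \eqref{eq:hermite} to the $\partial_jf$ and summing yields $\|f\|^2\le B_{d-1,n}^{-2}\|f\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:part}]
A partially symmetric tensor corresponds to a multihomogeneous form $F$. By Banach's theorem in each group of variables, its spectral norm is the maximum of $|F|$ on the product of spheres. With independent standard Gaussian vectors $\mathfrak x^j$, the proof of \eqref{eq:hermite} gives
\[
\|F\|^2\prod_jd_j!\le\E F(\mathfrak x^1,\dots,\mathfrak x^m)^2\le\|F\|_\infty^2\prod_jd_j!\,B_{d_j,n_j}^{-2}.
\]
For the upper bound, multiply forms given by Theorem~\ref{thm:main} in disjoint groups of variables. Both norms are multiplicative on such products.
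\end{proof}

\section{Estimates for large $d$}\label{sec:large}

\begin{prop}\label{prop:binom}
For all $d\ge1$ and $n\ge2$,
\[
\frac{d^{\frac n2-1}}{\Gamma(\frac n2)}\le\binom{d+\frac n2-1}d\le e^{n^2/(4d)}\,\frac{d^{\frac n2-1}}{\Gamma(\frac n2)}.
\]
\end{prop}

\begin{proof}
Integrate $\ln(t-1)\le\Gamma'(t)/\Gamma(t)\le\ln t$ over $[d+1,d+\frac n2]$. This gives
\[
d^{\frac n2-1}\le\frac{\Gamma(d+\frac n2)}{\Gamma(d+1)}\le\Big(d+\frac n2\Big)^{\frac n2-1}\le e^{n^2/(4d)}d^{\frac n2-1}.\qedhere
\]
\end{proof}

For $d\ge n^3$ we have $e^{n^2/(4d)}\le2$. Thus \eqref{eq:asym} follows from \eqref{eq:main}, which completes the proof of Theorem~\ref{thm:main}.

\appendix
\section{Proof of Lemma~\ref{lem:alg}}

If $U=\frac12(\zeta+w\bar\zeta)$, then $e^{i\theta_j}U_j-i\lambda_j=\frac12(1+w_j)(\eta_j-i\lambda_j)$. Substitution gives the formulas for $\eta^*$ and $H_\lambda$.

Solving for $\zeta$ gives $\zeta=2(U-w\bar U)/(1-|w|^2)$. Hence
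\[
|1+b|^2(1-|w|^2)\Re H_\lambda=(1-|b|^2)(1-|w|^2)-2|Y|^2+2|1+b|^2\Re(\bar w\,U\cdot U).
\]
Put $e_0=a+Z\cdot Z=(1+b)w$. Since $Y\cdot Y=e_0-a(1+b)$, we have
\[
|1+b|^2\,\bar w\,U\cdot U=|w|^2(1+\bar b)-a\bar e_0.
\]
The right side of the previous display is therefore
\[
1-|b|^2-2|Y|^2+|e_0|^2-2\Re(a\bar e_0)=1-2|Z|^2+|Z\cdot Z|^2.
\]

For the last assertion, let $Z\in\mathcal D$. Write $U=\frac12(\zeta^0+w\overline{\zeta^0})$ with $\zeta^0=\zeta(\eta^0,\lambda^0)$. By the first part, $\Re H_{\lambda^0}\ge0$. The definitions give $\partial H_\lambda/\partial\lambda_j=2i\eta_j^*$ and $\partial\eta_j^*/\partial\lambda_j=-i\kappa_j$. With $p=\lambda-\lambda^0$ and $q=\eta-\eta^0$, it follows that
\[
H_\lambda=H_{\lambda^0}+2i\eta^0\cdot p+\sum_j\kappa_jp_j^2,\qquad\eta_j-\eta_j^*=q_j+i\kappa_jp_j.
\]
As $\Re\kappa_j>0$, we obtain $\Re H_\lambda\ge0$. Finally,
\[
\Re\Big(\kappa_jp_j^2+\frac{(q_j+i\kappa_jp_j)^2}{k+\kappa_j}\Big)
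=\frac1{2k}\Big(|kp_j+iq_j|^2+\Re\Big(\frac{\kappa_j-k}{\kappa_j+k}(kp_j+iq_j)^2\Big)\Big)\ge0,
\]
because $|\kappa_j-k|<|\kappa_j+k|$. Summing over $j$ gives $\Re(H_\lambda+Q_{\lambda,\eta})\ge0$. \qed

\end{document}
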